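# Second-Order Optimal Regret for Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regret on a fixed contextual linear bandit is $v^\star\log n$ to first order, where $v^\star$ is the Graves–Lai constant. The algorithm SOLID of Tirinzoni, Pirotta, Restelli and Lazaric attains it with a remainder of order $(\log n)^{3/4}(\log\log n)^{1/2}$. We study how small the remainder can be. We give an algorithm with regret at most $v^\star\log n+(\kappa^\star+o(1))\sqrt{\log n}$, where $\kappa^\star$ is a Gaussian width attached to the Graves–Lai program. When the optimal allocation is unique, we prove a lower bound with the same constant $\kappa^\star$ for every strategy whose regret is polynomial in $\log n$ and the inverse gap. This constant can be positive with only three arms. On almost every instance, the remainder of our algorithm is only $O(\log\log n)$. The same algorithm satisfies a finite-time bound with polynomial constants, and its worst-case regret is $O(d\sqrt n\log n)$ for any number of contexts.

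## 1 Introduction

In a contextual linear bandit, a learner repeatedly sees a random context, chooses an arm, and receives a noisy reward whose mean is linear in $d$ known features. Optimistic algorithms such as OFUL [1] are nearly minimax optimal. On a fixed instance, however, they can be far from the lower bound $v^\star\log n$ of Graves and Lai [2], as shown in [3]. This observation led to algorithms that explore according to the optimization problem defining $v^\star$ [3–6].

The work closest to ours is that of Tirinzoni et al. [7]. Their algorithm SOLID has regret
$$v^\star\log n+O\big((\log n)^{3/4}(\log\log n)^{1/2}\big)$$
and worst-case regret $\widetilde O((\sqrt d+|\mathcal X|)\sqrt{dn})$, where $\mathcal X$ is the set of contexts. They note that other schedules push the exponent $3/4$ towards $1/2$ at the expense of the constant term. They also ask for an asymptotically optimal algorithm whose regret does not grow with $|\mathcal X|$. Later work combined asymptotic and minimax optimality for a single context [8, 9] and extended first-order optimality to general decision problems [10, 11]. To our knowledge, none of these results identifies the term that follows $v^\star\log n$.

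**Contributions.** We introduce RESCO (REhearse, Scale, COrrect) and prove the following.

- We define a second-order constant $\kappa^\star$ by tilting the constraints of the Graves–Lai program. If the optimal allocation is unique, every strategy with a uniform polylogarithmic gap-dependent guarantee has regret at least $v^\star\log n+(\kappa^\star-o(1))\sqrt{\log n}$ (Thm. 1).
- We prove a finite-time bound with remainder $\sqrt{\log n}\,(\log\log n)^{5/2}$. Its coefficient depends only on $d$, $v^\star$ and the minimum gap (Thm. 2).
- We show that RESCO attains the constant $\kappa^\star$, and that its remainder is $O(\log\log n)$ on almost every instance (Thm. 3).
- We bound its worst-case regret by $O(d\sqrt n\log n)$, which answers the question of [7] (Thm. 4).

App. B discusses related work and the origin of the techniques we borrow.

## 2 Preliminaries

The sets $\mathcal X$ of contexts and $\mathcal A$ of arms are finite. Each *pair* $i=(x,a)$ has a known feature vector $\phi_i\in\mathbb R^d$. Contexts are i.i.d. with unknown law $\rho$. Playing the pair $i$ yields $\phi_i^\top\theta$ plus independent noise, where $\theta\in\Theta$ is unknown.

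The gap of $i=(x,a)$ is $\Delta_i=\max_{a'}(\phi_{x,a'}-\phi_{x,a})^\top\theta$. Let $\Delta_{\min}(\theta)$ be the minimum of $1$ and the positive gaps. The regret $R_n(\theta)$ is the expected sum of the gaps of the pairs played in $n$ rounds. As in [7], the learner knows $n$. Throughout, $n\ge16$ and $\ell:=\log n$.

**Assumption 1.** The noise is $\mathcal N(0,1)$. The known set $\Theta$ is a compact, convex, semi-algebraic subset of the unit ball, such as a ball or a polytope. The features span $\mathbb R^d$, are distinct within each context, and satisfy $\|\phi_i\|\le L$ with $L\ge1$. Finally, $\rho_{\min}:=\min_x\rho(x)>0$.

Other noise variances and radii reduce to this case by rescaling.

We identify a policy $\pi:\mathcal X\to\mathcal A$ with its set of pairs, and write $\mathcal I(\pi)$ for the remaining pairs. For $i=(x,a)\in\mathcal I(\pi)$ let $u_i=\phi_{x,\pi(x)}-\phi_i$. Put
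$$\|v\|_\phi=\max_i|\phi_i^\top v|,\qquad \|v\|_\pi=\max_{i\in\pi}|\phi_i^\top v|,\qquad V(\eta)=\sum_i\eta_i\phi_i\phi_i^\top .$$
The parameters under which $\pi$ is not optimal form the set
$$\mathrm{Alt}(\pi)=\{\lambda\in\Theta:\ u_i^\top\lambda<0\text{ for some }i\in\mathcal I(\pi)\}.$$
If $\pi$ is the unique optimal policy of $\theta$, the *confusing* parameters are
$$\mathrm{Conf}(\theta)=\{\lambda\in\mathrm{Alt}(\pi):\|\lambda-\theta\|_\pi=0\}.$$

**Definition 1.** A parameter $\theta$ is *regular*, with constant $c\ge1$, if it has a unique optimal policy $\pi$ and the following holds. For every $\lambda\in\mathrm{Alt}(\pi)$ with $\|\lambda-\theta\|_\pi\le1/c$, some $\lambda'\in\mathrm{Conf}(\theta)$ satisfies $\|\lambda-\lambda'\|_\phi\le c\|\lambda-\theta\|_\pi$.

This is a local form of the regularity assumption of [6], on which the analysis of SOLID also rests [7, Prop. 2]. Lebesgue-almost every $\theta\in\Theta$ is regular (Lem. 7).

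**Regularized least squares.** Given $t$ recorded pairs $i_1,\dots,i_t$ with rewards $Y_1,\dots,Y_t$, let
$$V_t=I_d+\sum_{s\le t}\phi_{i_s}\phi_{i_s}^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\phi_{i_s}Y_s,\qquad Z_t(\lambda)=\tfrac12\|\lambda-\hat\theta_t\|_{V_t}^2 .$$
The statistic $Z_t(\lambda)$ measures the evidence against $\lambda$.

## 3 Lower Bound

Fix a regular $\theta$ with optimal policy $\pi$. Let $\mathcal I=\mathcal I(\pi)$ and $k_i(\lambda)=\frac12(\phi_i^\top(\lambda-\theta))^2$. The Graves–Lai constant is
$$v^\star=\inf\{\Delta\cdot\eta:\ \eta\in\mathbb R_+^{\mathcal X\times\mathcal A},\ \ \eta\cdot k(\lambda)\ge1\ \ \forall\lambda\in\mathrm{Alt}(\pi)\}.\tag{P}$$

The constraints of (P) concern expected log-likelihood ratios. The realized ratios also contain a noise term that is linear in $\lambda-\theta$. For $w\in\mathbb R^d$ we therefore consider the tilted program
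$$\Psi(w)=\min\{\Delta\cdot\eta:\ \eta\in\mathbb R_+^{\mathcal I},\ \ \eta\cdot k(\lambda)\ge1+w^\top(\lambda-\theta)\ \ \forall\lambda\in\mathrm{Conf}(\theta)\}.\tag{P$_w$}$$

**Lemma 1.** The minimum is attained, $\Psi$ is finite and convex, and $\Psi(0)=v^\star$. The set $\mathcal H$ of solutions of (P$_0$) is compact and convex. The function $h(w)=\lim_{s\downarrow0}(\Psi(sw)-v^\star)/s$ is sublinear and Lipschitz. Moreover, $\Psi(w)\ge v^\star+h(w)$ for all $w$, and $\Psi(w)=v^\star+h(w)+o(\|w\|)$ as $w\to0$.

With $g\sim\mathcal N(0,I_d)$, define
$$\kappa(\eta)=\mathbb E\,h\big(V(\eta)^{1/2}g\big),\qquad \kappa^\star=\max_{\eta\in\mathcal H}\kappa(\eta).$$
Thus $\kappa(\eta)\ge0$ is the Gaussian width of the set $V(\eta)^{1/2}\partial\Psi(0)$. It is continuous in $\eta$.

The usual consistency requirement, $R_n=o(n^\alpha)$ for all $\alpha>0$, is too coarse at this scale. It tolerates regret $\exp(\ell^{0.9})$, which lowers the evidence required by far more than $\sqrt\ell$. Adapting a condition of [13], we call a strategy *stable* if there are constants $A,p$ such that
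$$R_n(\lambda)\le A\big(\log n/\Delta_{\min}(\lambda)\big)^p\qquad\text{for all }\lambda\in\Theta,\ n\ge16 .$$
Both OFUL and RESCO are stable (App. F).

**Theorem 1.** For every stable strategy and every regular $\theta$,
$$R_n(\theta)\ge v^\star\log n-O(\log\log n).$$
If all $\eta\in\mathcal H$ have the same matrix $V(\eta)$, in particular if $\mathcal H$ is a single point, then
$$R_n(\theta)\ge v^\star\log n+(\kappa^\star-o(1))\sqrt{\log n}.$$

The proofs are in App. C.

## 4 A Second-Order Optimal Algorithm

RESCO uses the parameters
$$T=\lfloor\min\{\ell^8,\sqrt n\}\rfloor,\qquad\gamma=\lceil250\,d\log(2L\ell)\rceil,\qquad\beta=\ell+\gamma,\qquad\epsilon=(\log\ell)^{-3}.$$
Let $\mathcal C_t$ and $\mathcal U_t$ be the closed $V_t$-norm balls around $\hat\theta_t$ with radii $\sqrt\gamma$ and $2\sqrt\gamma$.

**Queries.** To *query* $(x,a)$ is to wait for context $x$, play $a$, and record the reward. The index $t$ counts queries, and all other rewards are discarded. While waiting, the algorithm plays its candidate policy $\hat\pi$, or plays arbitrarily if $\hat\pi$ is not yet defined.

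Let $\mathcal B$ be a set of $d$ pairs whose features have maximal absolute determinant. By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$ [18].

> **Algorithm 1: RESCO**
>
> 1. **Pilot.** For $j=1,\dots,\lceil\ell^{1/4}\rceil$, query each pair of $\mathcal B$ exactly $\gamma$ times. If after block $j$ the set $\mathcal U_t$ is $(\log j)$-smooth (Def. 2), leave the loop and select the *smooth route*. If this never happens, select the *general route*. Let $\hat\pi$ be greedy for $\hat\theta_t$.
> 2. **Free samples.** Query each pair of $\hat\pi$ exactly $\lceil\ell^6\rceil$ times. Then fix $\Lambda=\{\lambda\in\mathrm{Alt}(\hat\pi):\|\lambda-\hat\theta_t\|_{\hat\pi}\le\ell^{-2}\}$.
> 3. On the smooth route, run TRACK. On the general route:
>    - **Rehearse.** Run COVER with the constant demand $D\equiv\epsilon\ell$. Let $\hat\eta$ be its vector of query counts divided by $\epsilon\ell$.
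>    - **Scale.** Query each $i\in\mathcal I(\hat\pi)$ exactly $m_i=\lfloor(1-\epsilon)\ell\,(\hat\eta_i-\epsilon)_+\rfloor$ times.
>    - **Correct.** Run COVER with the demand $D=\beta+\gamma-Z_t$, frozen at the start of this step.
> 4. **Test.** If $Z_t\ge\beta$ on $\mathrm{Alt}(\hat\pi)$, play $\hat\pi$ until the end.
>
> If the test fails, if an instruction is undefined, or if Steps 1–3 are unfinished after $T$ rounds, run OFUL from scratch until the end.

**Covering a demand.** COVER receives a function $D:\Lambda\to\mathbb R$ and aims to add evidence $D(\lambda)$ against each $\lambda\in\Lambda$. It starts with weight $\omega=1$ and repeats the following epoch until $\omega=0$. First it solves
$$\min_{\tilde\theta\in\mathcal C_t,\ \eta\in\mathbb R_+^{\mathcal I(\hat\pi)}}\ \sum_i\eta_i\,u_i^\top\tilde\theta\quad\text{s.t.}\quad\|\lambda-\tilde\theta\|_{V(\eta)}\ge\sqrt{2D(\lambda)}+3\gamma\ \text{ whenever }D(\lambda)>0.\tag{1}$$
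Only $V(\eta)$ and the objective value matter. By Carathéodory's theorem for cones, we may therefore take $\eta$ with at most $d(d+1)/2+1\le2d^2$ nonzero entries. COVER then takes the largest $\alpha\le\omega$ with $\alpha V(\eta)\preceq V_t$, queries each pair $\lceil\alpha\eta_i\rceil$ times, and subtracts $\alpha$ from $\omega$.

On a demand of size $r$, COVER wastes about $\gamma\sqrt r$. We use it once to learn a good allocation and once to repair the random shortfall left by the scaled allocation. Asymptotically both demands have size $O(\epsilon\ell)$, so the waste is $o(\sqrt\ell)$.

**Smoothness test and tracking.** For regular $\theta$, let $F(\theta)$ be the element of $\mathcal H$ of least Euclidean norm.

**Definition 2.** A set $\mathcal U\subset\mathbb R^d$ is *$K$-smooth* if $\mathcal U\subset\Theta$, $K\ge\max\{2,d,L,|\mathcal X||\mathcal A|\}$, and there are a policy $\pi$ and a set $J\subset\mathcal I(\pi)$ with the following properties. Here $Q=\sum_{i\in J\cup\pi}\phi_i\phi_i^\top$, and $P$ is the orthogonal projection onto its range.

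- (S1) Every $\theta\in\mathcal U$ is regular with constant $K$ and optimal policy $\pi$.
- (S2) On $\mathcal U$, $F_i\in[1/K,K]$ for $i\in J$ and $F_i=0$ for $i\notin J$. Also $Q\succeq P/K$.
- (S3) For each $\theta\in\mathcal U$ there is a matrix $M_\theta$ with $\|M_\theta\|\le K$ such that, for all $\theta'\in\mathcal U$,
$$\|F(\theta')-F(\theta)-M_\theta P(\theta'-\theta)\|\le K\|P(\theta'-\theta)\|^2 .$$

TRACK uses the set $\mathcal U$, the support $J$ and the value $K=\log j$ found by the pilot. Let $b=\beta+1$, and let $N_i$ count the queries of $i$ made by TRACK. It first queries each $i\in J$ exactly $\lfloor b/K\rfloor$ times. Then, while some *deficit* $bF_i(\hat\theta_t)-N_i$ is positive, it queries a pair with the largest deficit. This instruction counts as undefined if $\hat\theta_t\notin\mathcal U$.

## 5 Regret Analysis

Below, $C$ denotes a universal constant. For a regular $\theta$, let
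$$\chi=\max\{2,\ d,\ L,\ c,\ v^\star,\ 1/\Delta_{\min},\ 1/\rho_{\min}\}.$$

**Theorem 2 (Finite-time bound).** Under Asm. 1, for every regular $\theta$ and every $n\ge16$, RESCO satisfies
$$R_n(\theta)\le v^\star\log n+C\,d\Big(v^\star+\frac1{\Delta_{\min}}\Big)\sqrt{\log n}\,(\log\log n)^{5/2}+\chi^C .$$

Compared with [7, Thm. 2], the exponent of $\log n$ in the remainder drops from $3/4$ to $1/2$, while the additive term remains polynomial. The middle term has no explicit dependence on $|\mathcal X|$, $|\mathcal A|$ or $\rho$. Our main result gives the limiting behavior of the remainder.

**Theorem 3 (Second-order bounds).** Under Asm. 1, RESCO satisfies the following.

(a) For every regular $\theta$,
$$R_n(\theta)\le v^\star\log n+(\kappa^\star+o(1))\sqrt{\log n}.$$

(b) For Lebesgue-almost every $\theta\in\Theta$,
$$R_n(\theta)\le v^\star\log n+O(\log\log n).$$

By Thm. 1, part (a) is exact whenever the optimal design matrix is unique. On almost every instance, no stable strategy improves on RESCO by more than $O(\log\log n)$, even if it is tailored to that instance.

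**Worst-case analysis.** The last result needs neither regularity nor unique optimal arms.

**Theorem 4.** Under Asm. 1, for every $\theta\in\Theta$ and every $n\ge16$, RESCO satisfies
$$R_n(\theta)\le C\min\Big\{Ld\sqrt n\log n,\ \frac{L^2d^2(\log n)^8}{\Delta_{\min}(\theta)}\Big\}.$$

For large arm sets, the first bound is minimax optimal up to a logarithmic factor [19, Ch. 24]. The second shows that RESCO belongs to the class of strategies in Thm. 1.

## 6 A Toy Problem

Take one context, let $\Theta$ be the unit disc, and set
$$\phi_1=(2,0),\quad\phi_2=(0,2),\quad\phi_3=(-2,-4),\quad\theta=(\tfrac12,0).$$
The gaps are $0,1,2$. The confusing parameters are $(\frac12,\frac y2)$ with $1<|y|\le\sqrt3$, and $\theta$ is regular by Lem. 7.

Since $k_2=y^2/2$ and $k_3=2y^2$, problem (P$_w$) minimizes $\eta_2+2\eta_3$ subject to $\eta_2/2+2\eta_3\ge1+|w_2|/2$. Hence $v^\star=1$ and $h(w)=|w_2|/2$. The only optimal allocation is $(\eta_2,\eta_3)=(0,\frac12)$, for which $V(\eta)_{22}=8$. So $\kappa^\star=2/\sqrt\pi$, and the optimal regret among stable strategies is
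$$\log n+\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt{\log n}.$$
Here arm 3 must rule out two alternatives on opposite sides of $\theta$. Whatever the sign of the noise, it delays one of the two rejections.

## 7 Conclusion

The regret beyond $v^\star\log n$ can be made $O(\sqrt{\log n})$ on every regular instance and $O(\log\log n)$ on almost every instance. For stable strategies the first rate cannot be improved, and we found its exact constant when the optimal design matrix is unique.

These results are statistical. Unlike SOLID, RESCO is not designed to be computationally efficient: problem (1) is nonconvex, and we give no fast smoothness test. The additive term in Thm. 2 has high degree and involves $1/\rho_{\min}$. The exact constant for non-unique designs, the coefficient of $\log\log n$, and an anytime version remain open.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
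2. T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
3. T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
4. R. Combes, S. Magureanu, A. Proutière. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
5. B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
6. R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.
7. A. Tirinzoni, M. Pirotta, M. Restelli, A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. NeurIPS, 2020.
8. J. Kirschner, T. Lattimore, C. Vernade, C. Szepesvári. Asymptotically optimal information-directed sampling. COLT, 2021.
9. X. Ren, T. Jin, P. Xu. Optimal batched linear bandits. ICML, 2024.
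10. K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
11. A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.
12. J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. JMLR, 2015.
13. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res., 2019.
14. V. Dragalin, A. Tartakovsky, V. Veeravalli. Multihypothesis sequential probability ratio tests II: accurate asymptotic expansions for the expected sample size. IEEE Trans. Inf. Theory, 2000.
15. J. Liu, Y. Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685, 2026.
16. R. Keener. Second order efficiency in the sequential design of experiments. Ann. Statist., 1984.
17. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
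18. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
19. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
20. P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
21. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
22. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

# Appendix

## A Notation and Definitions

The universal constant $C$ may change from line to line. The symbols $O$ and $o$ may depend on the instance and, in App. C, on the strategy. The true parameter is $\theta$. When it is regular, $\pi$ is its optimal policy, $\eta^\star=F(\theta)$, and $\Gamma=v^\star+1/\Delta_{\min}\ge1$.

Gaps are at most $2L$. For $\theta,\lambda,\lambda'\in\Theta$,
$$k_i(\lambda)\le2L^2,\qquad|k_i(\lambda)-k_i(\lambda')|\le2L\|\lambda-\lambda'\|_\phi.\tag{2}$$

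We realize the noise of the $t$-th query as the $t$-th term $\xi_t$ of an i.i.d. sequence independent of the contexts. The *untimed run* executes Steps 1–3 with a limit of $T$ queries in place of $T$ rounds. It is independent of the contexts, and the queries of the actual run are an initial segment of it.

In the untimed run, $t_1,t_2,t_3,t_4$ are the query counts at the end of the Pilot, Free samples, Rehearse and Scale steps, and $\tau\le T$ is the final count. The *cost* $\mathsf C$ is the sum of the gaps of the queries made after the pilot. For $s\le t$, let
$$V_{s,t}=\sum_{s<u\le t}\phi_{i_u}\phi_{i_u}^\top,\qquad S_{s,t}=\sum_{s<u\le t}\phi_{i_u}\xi_u .$$

## B Comparison to Related Work

| Work | Setting | Instance-dependent regret | Worst case |
|---|---|---|---|
| OAM [5] | contextual | $v^\star\ell+o(\ell)$ | – |
| SOLID [7] | contextual | $v^\star\ell+O(\ell^{3/4}\sqrt{\log\ell})$ | $\widetilde O((\sqrt d+\lvert\mathcal X\rvert)\sqrt{dn})$ |
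| IDS [8] | one context | $v^\star\ell+o(\ell)$ | $\widetilde O(d\sqrt n)$ |
| E$^4$ [9] | one context | $v^\star\ell+o(\ell)$ | $\widetilde O(\sqrt{dn\log\lvert\mathcal A\rvert})$ |
| AE$^2$ [11] | general | $(1+\varepsilon)v^\star\ell$ + explicit lower-order terms | – |
| RESCO | contextual | $v^\star\ell+(\kappa^\star+o(1))\sqrt\ell$; a.e. $v^\star\ell+O(\log\ell)$ | $\widetilde O(d\sqrt n)$ |

IDS is anytime and efficient. E$^4$ has a better worst-case bound than ours when there is one context and few arms.

**Second-order results.** For unstructured bandits, remainders on the scale $\log\log n$ are known from above [12] and from below [13]. The first statement of Thm. 1 is a linear analogue of the latter. In sequential testing, equally close alternatives are known to produce a square-root correction given by a Gaussian maximum [14]; see also [15]. Keener [16] studies second-order efficient sequential design over a finite parameter set. Our $\kappa^\star$ expresses the phenomenon of [14] in a problem with a continuum of alternatives, adaptive sampling and unknown sampling costs.

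**Borrowed techniques.** The scheme of exploring, testing once and falling back on a robust algorithm appears in [3, 9]. Thm. 4 follows easily from this scheme once exploration is capped. Optimism inside the allocation problem is used in [6, 7]. Determinant doubling and the mixture martingale are used in [1], and tracking of a plug-in allocation in [4, 17].

## C Lower Bound

### C.1 Proof of Lem. 1

Each $\lambda\in\mathrm{Conf}(\theta)$ has a pair $i\in\mathcal I$ with $\phi_i^\top(\lambda-\theta)>\Delta_i$. Large multiples of the all-ones vector are therefore feasible for (P$_w$). The set of feasible $(\eta,w)$ is closed and convex, and $\Delta_i>0$ on $\mathcal I$. This gives attainment, convexity of $\Psi$, and the claims on $\mathcal H$. The claims on $h$ hold for the directional derivative of any finite convex function on $\mathbb R^d$.

On $\mathrm{Conf}(\theta)$ we have $k_i=0$ for $i\in\pi$. A feasible point of (P) thus restricts to one of (P$_0$), so $\Psi(0)\le v^\star$.

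Conversely, fix $\delta>0$. By regularity and (2), there is $\delta'>0$ such that $(1+\delta)\eta^\star\cdot k(\lambda)\ge1$ for all $\lambda\in\mathrm{Alt}(\pi)$ with $\|\lambda-\theta\|_\pi\le\delta'$. Weight $2/\delta'^2$ on each pair of $\pi$ handles the other alternatives at no cost. Hence $v^\star\le(1+\delta)\Psi(0)$. ∎

### C.2 Alternatives with Polynomial Gaps

**Lemma 2.** There is $c_1>0$ such that, for all $\delta\in(0,1]$ and $\lambda\in\mathrm{Conf}(\theta)$, some $\lambda'\in\mathrm{Conf}(\theta)$ has $\|\lambda'-\lambda\|\le2\delta$ and $\Delta_{\min}(\lambda')\ge c_1\delta$.

*Proof.* The set $\mathrm{Conf}(\theta)$ is a finite union of the convex sets $\{\lambda\in\Theta:\|\lambda-\theta\|_\pi=0,\ u_i^\top\lambda<0\}$. It suffices to treat one nonempty such set.

Let $M$ be the number of linear forms $(\phi_{x,a}-\phi_{x,a'})^\top\lambda$ that do not vanish identically on it. A convex set is not covered by finitely many hyperplanes that do not contain it. So the set has a point $\lambda^\circ$ at which all $M$ forms have absolute value at least some $c_0\in(0,1]$. Put $c_1=c_0/(2M+1)$.

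Consider the $M+1$ points $(1-s)\lambda+s\lambda^\circ$ with $s\in\{0,\delta/M,\dots,\delta\}$. Suppose one form had absolute value below $c_1\delta$ at two of them. Its slope in $s$ would be below $2c_1M$ in absolute value, so its absolute value at $\lambda^\circ$ would be below $c_0$. This is impossible. Hence at one of the $M+1$ points, all $M$ forms have absolute value at least $c_1\delta$. ∎

### C.3 Proof of Thm. 1

If $\mathrm{Conf}(\theta)$ is empty, then $v^\star=\kappa^\star=0$ and there is nothing to prove. We may also restrict attention to horizons with $R_n(\theta)\le v^\star\ell+(\kappa^\star+1)\sqrt\ell$.

Let $N\in\mathbb N^{\mathcal I}$ count the plays of the suboptimal pairs. Let $S$ be the sum, over those plays, of the feature times the noise. Then
$$\mathbb E\|N\|_1=O(\ell),\qquad\mathbb ES=0,\qquad\mathbb E\|S\|^2\le L^2\,\mathbb E\|N\|_1=O(\ell).$$
For $\lambda\in\mathrm{Conf}(\theta)$, the log-likelihood ratio of $\theta$ against $\lambda$ is
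$$\mathcal L(\lambda)=N\cdot k(\lambda)-S^\top(\lambda-\theta).$$

**Step 1: all confusing parameters are rejected at once.** Let $E$ be the event that $\|N\|_1\le\ell^3$, $\|S\|\le\ell^3$, and every context occurs at least $\rho_{\min}n/2$ times. By the Markov and Chernoff inequalities, $\mathbb P_\theta(E^c)=O(\ell^{-2})$.

Lem. 2 gives an $O(\ell^{-3})$-net of $\mathrm{Conf}(\theta)$ with $\ell^{O(1)}$ points, each of which is confusing and has minimum gap at least $c_1\ell^{-3}$. Under a net point $\lambda$, some pair of $\pi$ is suboptimal. On $E$ this pair is played at least $\rho_{\min}n/2-\ell^3$ times. Stability therefore gives $\mathbb P_\lambda(E)\le\ell^{O(1)}/n$, uniformly over the net. By a change of measure,
$$\mathbb P_\theta\big(E,\ \mathcal L(\lambda)\le\ell-a\log\ell\big)\le n\ell^{-a}\,\mathbb P_\lambda(E)\le\ell^{O(1)-a}.$$

Choose the constant $a$ large and take a union bound over the net. On $E$, the function $\mathcal L$ is $O(\ell^3)$-Lipschitz. We obtain a deterministic $\ell_1=\ell-O(\log\ell)$ and an event $E'$ of probability $1-O(\ell^{-2})$ on which $\mathcal L\ge\ell_1$ throughout $\mathrm{Conf}(\theta)$.

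**Step 2: the cost of rejection.** On $E'$, the vector $N/\ell_1$ is feasible for (P$_w$) with $w=S/\ell_1$. Lem. 1 gives $\Delta\cdot N\ge v^\star\ell_1+h(S)$. By Cauchy–Schwarz, $\mathbb E[|h(S)|\mathbf 1_{E'^c}]=o(1)$. Therefore
$$R_n(\theta)\ge v^\star\ell+\mathbb E\,h(S)-O(\log\ell).\tag{3}$$
Jensen's inequality gives $\mathbb Eh(S)\ge0$, which proves the first claim.

**Step 3: the limit of $\mathbb Eh(S)$.** The nonnegative variable $\Delta\cdot N/\ell$ is at least $v^\star-o_{\mathbb P}(1)$, and its mean is at most $v^\star+o(1)$. So it tends to $v^\star$ in probability. Also $S/\ell_1\to0$ in probability. The feasible set of $(\eta,w)$ is closed and the objective has compact sublevel sets, so $\operatorname{dist}(N/\ell,\mathcal H)\to0$ in probability. Under the additional hypothesis, it follows that $V(N)/\ell\to V(\eta^\star)$ in probability.

The matrix $V(N)/\ell$ is the sum of the conditional covariances of the increments of $S/\sqrt\ell$. The conditional fourth moments of these increments sum to at most $3L^4\|N\|_1/\ell^2$, which tends to zero in probability. A martingale array is asymptotically normal if its conditional variance tends to a constant and the conditional Lindeberg condition holds [20, Cor. 3.1]. Applying this in each direction gives $S/\sqrt\ell\Rightarrow\mathcal N(0,V(\eta^\star))$.

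Second moments are bounded and $h$ is Lipschitz, so $\mathbb Eh(S)/\sqrt\ell\to\kappa^\star$. Now apply (3). ∎

## D High-Probability Events

We use the self-normalized bound [1, Thm. 1]. For fixed $s$, with probability at least $1-\delta$, all $t\ge s$ satisfy
$$\|S_{s,t}\|^2_{(I_d+V_{s,t})^{-1}}\le2\log(1/\delta)+\log\det(I_d+V_{s,t}).$$
For $t\le T$, the log-determinant is at most $d\log(1+L^2T)\le8d\log(2L\ell)$. Take $\delta=\ell^{-24}$ and a union bound over $s<T$. The *good event*
$$G=\big\{\|S_{s,t}\|^2_{(I_d+V_{s,t})^{-1}}\le\gamma/4\ \text{ for all }0\le s\le t\le\tau\big\}$$
then has probability at least $1-\ell^{-16}$.

**Lemma 3.** On $G$, for all $s\le t\le\tau$ and $\lambda\in\Theta$, we have $\theta\in\mathcal C_t$ and
$$\|S_{s,t}\|\le\sqrt{\gamma(1+L^2(t-s))},\tag{4}$$
$$Z_t(\lambda)\ge Z_s(\lambda)+\tfrac12\|\lambda-\theta\|^2_{V_{s,t}}-S_{s,t}^\top(\lambda-\theta)-\gamma/2,\tag{5}$$
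$$Z_t(\lambda)\ge Z_s(\lambda)+\tfrac12\big(\|\lambda-\theta\|_{V_{s,t}}-\gamma\big)_+^2-\gamma.\tag{6}$$
Moreover, for every $\theta\in\Theta$, RESCO commits to a suboptimal policy with probability at most $1/n$.

*Proof.* Since $V_t(\hat\theta_t-\theta)=S_{0,t}-\theta$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\sqrt\gamma/2+1\le\sqrt\gamma$. Inequality (4) follows from the definition of $G$.

Up to an additive constant, $Z_t$ is the regularized squared loss. Hence
$$Z_t(\lambda)-Z_t(\theta)=Z_s(\lambda)-Z_s(\theta)+\tfrac12\|\lambda-\theta\|^2_{V_{s,t}}-S_{s,t}^\top(\lambda-\theta).$$
This gives (5), because $Z_t(\theta)\ge0$ and $Z_s(\theta)\le\gamma/2$. With $y=\|\lambda-\theta\|_{V_{s,t}}$, we have $|S_{s,t}^\top(\lambda-\theta)|\le\frac12\sqrt\gamma\,(y+2)$ on $G$. Completing the square and using $\gamma\ge8$ gives (6).

For the last claim, integrate the likelihood ratio of $\lambda$ against $\theta$ over $\lambda\sim\mathcal N(0,I_d)$. The result is the nonnegative mean-one martingale
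$$\exp\big(Z_t(\theta)-\|\theta\|^2/2\big)(\det V_t)^{-1/2}.$$
Committing to a suboptimal $\hat\pi$ means $\theta\in\mathrm{Alt}(\hat\pi)$, and thus $Z_t(\theta)\ge\ell+\gamma$ for some $t\le T$. The martingale is then at least $n$. By Ville's inequality, this has probability at most $1/n$. ∎

## E Regret Proof

### E.1 Outline

We analyze the first two steps (E.2), COVER (E.3), the general route (E.4 and E.5), and the smooth route (E.6). We combine the bounds in E.7.

Throughout, $\theta$ is regular and $\ell\ge\chi^{C_0}$ for a sufficiently large universal constant $C_0$. For smaller $\ell$, Thm. 2 follows from the second bound of Thm. 4, whose proof in App. F does not use this section.

Under this restriction, $T=\lfloor\ell^8\rfloor$ and $\gamma\le Cd\log\ell$. We also freely use finitely many inequalities of the form $(\chi\log\ell)^C\le\ell^{a}$, with universal $a>0$.

On $G$, each part of Step 3 will be shown to request at most $\ell^2$ queries. Since $|\mathcal X|\le1/\rho_{\min}$, the total is at most $2\ell^6/\rho_{\min}<T$. The query limit is therefore never reached on $G$.

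### E.2 Pilot and Free Samples

After $j$ blocks of the pilot, the choice of $\mathcal B$ gives
$$\|v\|_\phi\le\sum_{i\in\mathcal B}|\phi_i^\top v|\le\sqrt{d/(j\gamma)}\,\|v\|_{V_t}.\tag{7}$$

**Lemma 4.** On $G$ we have $\hat\pi=\pi$, and the following hold for $t\ge t_2$.

(a) On the general route, every $\tilde\theta\in\mathcal C_t$ satisfies $u_i^\top\tilde\theta\ge\Delta_{\min}/2$ for $i\in\mathcal I$, and $\|\tilde\theta-\theta\|_\pi\le\ell^{-2}$.

(b) $\mathrm{Conf}(\theta)\subset\Lambda$, and $Z_t\ge\beta$ on $\mathrm{Alt}(\pi)\setminus\Lambda$.

(c) Each $\lambda\in\Lambda$ satisfies $\|\lambda-\hat\theta_t\|_\pi\le2\ell^{-2}$, lies within $\|\cdot\|_\phi$-distance $2c\ell^{-2}$ of a point of $\mathrm{Conf}(\theta)$, and has $\eta^\star\cdot k(\lambda)\ge1-1/(2\ell)$.

*Proof.* On the smooth route, both $\theta$ and $\hat\theta_{t_1}$ lie in $\mathcal U_{t_1}$, so (S1) gives $\hat\pi=\pi$. On the general route, (7) gives
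$$\|\tilde\theta-\theta\|_\phi\le2\sqrt d\,\ell^{-1/8}\le\Delta_{\min}/4\qquad(\tilde\theta\in\mathcal C_t,\ t\ge t_1).$$
This proves $\hat\pi=\pi$ and the first part of (a).

For $t\ge t_2$ we have $\|v\|_\pi\le\ell^{-3}\|v\|_{V_t}$. This proves the rest of (a). It also gives $\|\hat\theta_t-\theta\|_\pi\le\ell^{-2}/4$, so $\mathrm{Conf}(\theta)\subset\Lambda$. An alternative outside $\Lambda$ has $\|\lambda-\hat\theta_t\|_\pi\ge\ell^{-2}/2$, and hence $Z_t(\lambda)\ge\ell^2/8\ge\beta$.

A point of $\Lambda$ is within $\|\cdot\|_\pi$-distance $2\ell^{-2}$ of both $\hat\theta_t$ and $\theta$. Regularity, (2) and $\|\eta^\star\|_1\le v^\star/\Delta_{\min}$ then give (c). ∎

### E.3 Covering a Demand

**Lemma 5.** On $G$, suppose COVER starts at time $s$ with a demand $D\le r$, where $r\in[\sqrt\ell,2\ell]$. It stops at some time $t\le s+\ell^2$, and its query counts $N$ satisfy
$$N\cdot k\ge D\quad\text{and}\quad Z_t\ge Z_s+D-\gamma\qquad\text{on }\Lambda .$$
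For every $\zeta\in\mathbb R_+^{\mathcal I}$ with $\zeta\cdot k\ge D$ on $\Lambda$,
$$\Delta\cdot N\le\Delta\cdot\zeta+C\Gamma\gamma\sqrt r .$$

*Proof.* **Optimism.** Since $\gamma\le\sqrt r$, we have $\frac12(\sqrt{2D}+3\gamma)^2\le D+9\gamma\sqrt r$ wherever $D>0$. By Lem. 4(c), $\eta^\star\cdot k\ge1/2$ on $\Lambda$. Thus, with $\tilde\theta=\theta$, both $\zeta+18\gamma\sqrt r\,\eta^\star$ and $20r\eta^\star$ are feasible in (1).

The feasible set is closed, $\mathcal C_t$ is compact, and the objective is coercive in $\eta$ by Lem. 4(a). So a solution $(\tilde\theta^e,\eta^e)$ exists in every epoch $e$, and it satisfies
$$\sum_i\eta^e_i\,u_i^\top\tilde\theta^e\le\Delta\cdot\zeta+18v^\star\gamma\sqrt r,\qquad\|\eta^e\|_1\le M:=40v^\star r/\Delta_{\min}.\tag{8}$$

**Number of epochs.** In each epoch but the last, $\alpha_eV_t^{-1/2}V(\eta^e)V_t^{-1/2}$ has an eigenvalue equal to $1$, so $\det V_t$ at least doubles. Since $\log_2\det V_t\le\gamma-1$ for $t\le T$, at most $\gamma$ epochs begin. Together they request at most $M+2d^2\gamma\le\ell^2$ queries. Hence COVER terminates, with $\sum_e\alpha_e=1$.

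At the start of each epoch, $\theta$ and $\tilde\theta^e$ lie in $\mathcal C_t$ and $\alpha_eV(\eta^e)\preceq V_t$. Therefore
$$\sum_e\alpha_e\|\tilde\theta^e-\theta\|^2_{V(\eta^e)}\le4\gamma^2.\tag{9}$$

**Evidence.** Let $\bar\eta=\sum_e\alpha_e\eta^e\le N$. If $D(\lambda)>0$, Minkowski's inequality and (9) give
$$\|\lambda-\theta\|_{V(\bar\eta)}\ge\Big(\sum_e\alpha_e\|\lambda-\tilde\theta^e\|^2_{V(\eta^e)}\Big)^{1/2}-2\gamma\ge\sqrt{2D(\lambda)}+\gamma .$$
Together with (6), this proves both evidence bounds. Where $D\le0$, they follow from $k\ge0$ and (6).

**Cost.** By Lem. 4(a), $\Delta_i\le u_i^\top\tilde\theta^e+|\phi_i^\top(\tilde\theta^e-\theta)|+\ell^{-2}$. Cauchy–Schwarz with (8) and (9) gives
$$\Delta\cdot\bar\eta\le\Delta\cdot\zeta+18v^\star\gamma\sqrt r+2\gamma\sqrt M+M\ell^{-2}.$$
Here $\sqrt M\le\Gamma\sqrt{10r}$ and $M\ell^{-2}\le1$. Rounding up adds at most $4Ld^2\gamma\le\gamma\sqrt r$. ∎

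### E.4 The General Route in Finite Time

We work on $G$ and on the general route. Put $\ell'=(1-\epsilon)\ell$.

Apply Lem. 5 to the rehearsal with $r=\epsilon\ell$ and $\zeta=(\epsilon\ell+1)\eta^\star$, which is allowed by Lem. 4(c). It gives
$$\hat\eta\cdot k\ge1\ \text{ and }\ Z_{t_3}\ge\epsilon\ell-\gamma\ \text{ on }\Lambda,\qquad\Delta\cdot\hat\eta\le v^\star+\frac{C\Gamma\gamma}{\sqrt{\epsilon\ell}}.\tag{10}$$
The Scale step therefore makes at most $\ell(v^\star+1)/\Delta_{\min}\le\ell^2$ queries.

The final demand $D=\ell+2\gamma-Z_{t_4}$ is at most $2\ell$. By Lem. 5, $Z_\tau\ge\beta$ on $\Lambda$. With Lem. 4(b), this shows that the test is passed.

To bound the cost, fix $\lambda\in\Lambda$ and let $y=\|\lambda-\theta\|_{V(m)}$. By (6) and (10),
$$D(\lambda)\le\ell'+4\gamma-\tfrac12(y-\gamma)_+^2 .$$
If $D(\lambda)>0$, then $y\le2\sqrt\ell$. Since $\frac12(y-\gamma)_+^2\ge y^2/2-\gamma y$, we get
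$$D(\lambda)\le\ell'+6\gamma\sqrt\ell-m\cdot k(\lambda).$$
So $\zeta=(\ell'+6\gamma\sqrt\ell)\hat\eta-m$ is nonnegative and satisfies $\zeta\cdot k\ge D$ on $\Lambda$. Adding the costs of the three steps gives
$$\mathsf C\le(\ell+6\gamma\sqrt\ell)\,\Delta\cdot\hat\eta+C\Gamma\gamma\sqrt\ell\le v^\star\ell+Cd\,\Gamma\sqrt\ell\,(\log\ell)^{5/2}.\tag{11}$$

### E.5 The General Route to Second Order

Now fix the instance and let $n\to\infty$. Let $G_{\rm gen}$ be the event that $G$ holds and the general route is selected. All $O$ and $o$ terms below are deterministic. Note that $\gamma\sqrt{\epsilon\ell}=o(\sqrt\ell)$.

**Step 1: the rehearsal is close to $\mathcal H$.** On $G_{\rm gen}$, (10) and Lem. 4(b) show that $\hat\eta$ is feasible for (P$_0$), with $\Delta\cdot\hat\eta-v^\star=O(\ell^{-1/3})$.

The feasible points of cost at most $v^\star+1$ form a compact semi-algebraic set. On this set, $\Delta\cdot\eta-v^\star$ and $\operatorname{dist}(\eta,\mathcal H)$ have the same zeros. The Łojasiewicz inequality (App. G) gives $\operatorname{dist}(\hat\eta,\mathcal H)=O(\ell^{-a})$ for some $a>0$.

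Let $\eta^\circ$ be the Euclidean projection of $\hat\eta$ onto $\mathcal H$. For large $n$ we have $\|\hat\eta-\eta^\circ\|\le\epsilon/2$, and this implies
$$m_i\le\ell'(\eta_i^\circ-\epsilon/2)_+,\qquad\|\ell'\eta^\circ-m\|_1=O(\epsilon\ell).\tag{12}$$

**Step 2: a cheap correction exists.** Let $S=S_{t_3,t_4}$ and $w=S/\ell'$. By (4), $\|w\|=O(\sqrt{\gamma/\ell})$. By (5) and (10),
$$D(\lambda)\le\ell'\big(1+w^\top(\lambda-\theta)\big)-m\cdot k(\lambda)+4\gamma\qquad(\lambda\in\Lambda).\tag{13}$$

Set $s=\ell^{-1/4}$, let $\eta'$ solve (P$_{w/s}$), and put $\eta^w=(1-s)\eta^\circ+s\eta'$. This vector is feasible for (P$_w$). Since $\|w/s\|=o(1)$, the vector $\eta'$ is bounded, and Lem. 1 gives
$$\Delta\cdot\eta^w=(1-s)v^\star+s\Psi(w/s)\le v^\star+h(w)+o(1)\|w\| .$$

Define $\zeta=\ell'\eta^w-m+10\gamma\eta^\star$. Since $s=o(\epsilon)$ and $\mathcal H$ is bounded, (12) shows that $\zeta\ge0$ and $\|\zeta\|_1=O(\epsilon\ell)$.

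By Lem. 4(c), (2) and the equivalence of norms,
$$\eta^w\cdot k(\lambda)\ge1+w^\top(\lambda-\theta)-O(\ell^{-2})\qquad(\lambda\in\Lambda).$$
Together with (13) and $\eta^\star\cdot k\ge1/2$, this gives $\zeta\cdot k\ge D$ on $\Lambda$. In particular $D\le2L^2\|\zeta\|_1=O(\epsilon\ell)$, so Lem. 5 applies with $r$ a constant multiple of $\epsilon\ell$. On $G_{\rm gen}$ we obtain
$$\mathsf C\le v^\star\epsilon\ell+\ell'\Delta\cdot\eta^w+o(\sqrt\ell)\le v^\star\ell+h(S)+o(1)\|S\|+o(\sqrt\ell).$$

**Step 3: taking expectations.** Let $E$ be the event that the rehearsal is completed with $\hat\pi=\pi$, $t_3\le T/2$ and $\operatorname{dist}(\hat\eta,\mathcal H)\le\epsilon/2$. This event is determined at time $t_3$. It contains $G_{\rm gen}$, and $E\setminus G_{\rm gen}\subset G^c$.

On $E$, (12) holds and the Scale step is completed. The counts $m$ are fixed at time $t_3$, so conditionally on the past, $S\sim\mathcal N(0,V(m))$. The conditional mean of $\|S\|^2$ is thus $O(\ell)$. By (12) and the uniform continuity of $\kappa$ on compact sets, the conditional mean of $h(S)$ is
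$$\sqrt{\ell'}\,\kappa(m/\ell')\le(\kappa^\star+o(1))\sqrt\ell .$$
By Cauchy–Schwarz, replacing $E$ with $G_{\rm gen}$ changes $\mathbb E[h(S)\mathbf 1_E]$ by $o(1)$. Hence
$$\mathbb E[\mathsf C\,\mathbf 1_{G_{\rm gen}}]\le v^\star\ell\,\mathbb P(G_{\rm gen})+(\kappa^\star+o(1))\sqrt\ell.\tag{14}$$

### E.6 The Smooth Route

Let $G_{\rm sm}$ be the event that $G$ holds and the smooth route is selected.

**Lemma 6.** On $G_{\rm sm}$, TRACK makes at most $\ell^2$ queries and the test is passed. Moreover,
$$\mathbb E[\mathsf C\,\mathbf 1_{G_{\rm sm}}]\le v^\star\ell\,\mathbb P(G_{\rm sm})+C\,\mathbb Et_1+1 .$$

*Proof.* Suppose the pilot stops after $j$ blocks, so that $t_1=dj\gamma$ and $K=\log j\le\log\ell$. In this proof, $x\lesssim y$ means $x\le K^Cy$. Steps 1–4 take place on $G_{\rm sm}$.

**Step 1: termination and the test.** For $t\ge t_1$, both $\hat\theta_t$ and $\hat\theta_{t_1}$ are within $V_{t_1}$-distance $\sqrt\gamma$ of $\theta$. So $\theta$ and $\hat\theta_t$ lie in $\mathcal U=\mathcal U_{t_1}$. By (S2), TRACK stops after at most $K(bK+1)\le\ell^2$ queries, and then $N\ge bF(\hat\theta_\tau)$.

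Let $\lambda\in\Lambda$. By Lem. 4(c) and (S1), $\lambda$ is within $\|\cdot\|_\phi$-distance $2K\ell^{-2}$ of $\mathrm{Conf}(\hat\theta_\tau)$. Applying (2) at $\hat\theta_\tau$ gives
$$Z_\tau(\lambda)\ge\tfrac b2\|\lambda-\hat\theta_\tau\|^2_{V(F(\hat\theta_\tau))}\ge b(1-4LK^3\ell^{-2})\ge\beta .$$
Lem. 4(b) handles the other alternatives.

**Step 2: the target moves slowly.** Let $s<t$ be times at or after the end of the initial queries of TRACK. At both times, the design matrix dominates $\lfloor b/K\rfloor P/K$. Hence
$$\|PV_t^{-1}P\|\lesssim1/\ell,\qquad\|P(\hat\theta_t-\theta)\|\lesssim\sqrt{\gamma/\ell},\tag{15}$$
and likewise at time $s$. We have the identity
$$\hat\theta_t-\hat\theta_s=V_t^{-1}\big[S_{s,t}+V_{s,t}(\theta-\hat\theta_s)\big].$$
The bracket lies in the range of $P$. By (4), (15) and $t-s\lesssim\ell$, its norm is $\lesssim\sqrt{(t-s)\gamma}$.

Since $\mathcal U$ has diameter at most $2$, (S3) implies $\|F(\theta')-F(\theta'')\|\le3K\|P(\theta'-\theta'')\|$ on $\mathcal U$. Therefore
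$$b\,\|F(\hat\theta_t)-F(\hat\theta_s)\|\le A\sqrt{(t-s)\gamma},\qquad\text{with }1\le A\lesssim1 .\tag{16}$$

**Step 3: the overshoot is small.** A pair that is not queried after the initial queries has $N_i\le bF_i(\hat\theta_\tau)$ by (S2).

For any other pair $i$, let $s$ be the time just before its last query, and let $r>0$ be its deficit at that time. All deficits at time $s$ are at most $r$. Put $z=A\sqrt{(\tau-s)\gamma}\ge1$.

By (16), each pair is queried at most $r+z+1$ times after time $s$. Thus
$$z^2\le A^2\gamma K(r+z+1).$$
Again by (16), $N_i-bF_i(\hat\theta_\tau)\le1-r+z$. If $z\le r$, this is at most $1$. If $z>r$, the last display gives $z\le3A^2K\gamma$. In all cases,
$$0\le N_i-bF_i(\hat\theta_\tau)\lesssim\gamma .$$

Combining this with (S3) and (15) gives
$$\|N-bF(\theta)-bM_\theta P(\hat\theta_\tau-\theta)\|\lesssim\gamma,\qquad\|N-bF(\theta)\|\lesssim\sqrt{\gamma\ell}.\tag{17}$$
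Let $q=PM_\theta^\top\Delta$, so that $\|q\|\lesssim1$. Since $\Delta\cdot F(\theta)=v^\star\lesssim1$, we obtain
$$\mathsf C\le v^\star\ell+b\,q^\top(\hat\theta_\tau-\theta)+K^C\gamma.\tag{18}$$

**Step 4: the linear term is nearly a martingale.** Define
$$W=\lceil\ell^6\rceil\sum_{i\in\pi}\phi_i\phi_i^\top+bV(F(\theta)),\qquad y=b\,(V_{t_1}+W)^{-1}q,\qquad y_0=b\,W^{+}q,$$
where $W^+$ is the pseudo-inverse. The matrices $W$ and $P$ have the same range, and $W\succeq(b/K^2)P$. Hence $\|Py\|\lesssim1$ and $\|y_0\|\lesssim1$.

The vector $y$ minimizes $x\mapsto\|x\|^2_{V_{t_1}}+\|x-y_0\|_W^2$. So
$$\|y\|_{V_{t_1}}\le\|y_0\|_{V_{t_1}}\lesssim\sqrt{j\gamma}.$$

Now $V_\tau=V_{t_1}+W+V(N-bF(\theta))$ and $V_\tau(\hat\theta_\tau-\theta)=V_{t_1}(\hat\theta_{t_1}-\theta)+S_{t_1,\tau}$. It follows that
$$b\,q^\top(\hat\theta_\tau-\theta)=y^\top S_{t_1,\tau}+y^\top V_{t_1}(\hat\theta_{t_1}-\theta)-y^\top V(N-bF(\theta))(\hat\theta_\tau-\theta).$$
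The second term has absolute value $\lesssim\sqrt j\,\gamma$. The third has absolute value at most
$$L^2\|N-bF(\theta)\|_1\,\|Py\|\,\|P(\hat\theta_\tau-\theta)\|\lesssim\gamma,$$
by (15) and (17). Since $(\log j)^C\le C'\sqrt j$ for a universal $C'$, (18) becomes
$$\mathsf C\le v^\star\ell+y^\top S_{t_1,\tau}+Ct_1 .$$

**Step 5: taking expectations.** Let $E$ be the event that the smooth route is selected and $\theta\in\mathcal C_{t_1}$. Both $E$ and $y$ are determined at time $t_1$, and $E\cap G=G_{\rm sm}$.

On $E$, every later query belongs to $J\cup\pi$, where $|y^\top\phi_i|\le L\|Py\|\le(\log\ell)^C$. By optional stopping, $U=\mathbf 1_E\,y^\top S_{t_1,\tau}$ satisfies $\mathbb EU=0$ and $\mathbb EU^2\le(\log\ell)^CT$. Hence
$$|\mathbb E[U\mathbf 1_G]|=|\mathbb E[U\mathbf 1_{G^c}]|\le(\log\ell)^C\ell^4\ell^{-8}\le1.\qquad∎$$

### E.7 Proof of Thms. 2 and 3

Given the untimed run, the number of rounds taken by each query is geometric with mean at most $1/\rho_{\min}$. The pilot thus contributes at most $2L\,\mathbb Et_1/\rho_{\min}$ to the regret.

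The probability that some query takes more than $\ell$ rounds is at most $Te^{-\rho_{\min}(\ell-1)}\le\ell^{-16}$. Suppose no query does and $G$ holds. Then exploration ends within $2\ell^7/\rho_{\min}\le T$ rounds and RESCO commits to $\pi$. Its regret after the pilot is exactly $\mathsf C$.

The remaining event has probability at most $2\ell^{-16}$. It contains every switch to OFUL, and exploration costs at most $2LT$ on it. By (20) below, these two contributions total at most $1$. Wrong commitments contribute at most $2L$ by Lem. 3. With Lem. 6, we obtain
$$R_n(\theta)\le v^\star\ell\,\mathbb P(G_{\rm sm})+\mathbb E[\mathsf C\,\mathbf 1_{G_{\rm gen}}]+\frac{CL}{\rho_{\min}}\,\mathbb Et_1+2L+2.\tag{19}$$

Since $t_1\le d\gamma\lceil\ell^{1/4}\rceil$, the last three terms sum to at most $\ell^{1/3}$. Substituting (11) proves Thm. 2. Substituting (14) proves Thm. 3(a).

For Thm. 3(b), Lem. 8 shows that almost every $\theta$ has a $K_0$-smooth neighborhood for some $K_0$. A subset of a $K_0$-smooth set is $K$-smooth for all $K\ge K_0$. On $G$, after $j$ blocks, (7) places $\mathcal U_t$ within $\|\cdot\|_\phi$-distance $3\sqrt{d/j}$ of $\theta$.

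So for large $n$, on $G$, the smooth route is selected within $j_0$ blocks, where $j_0$ does not depend on $n$. Then $G_{\rm gen}$ is empty and
$$\mathbb Et_1\le dj_0\gamma+T\ell^{-16}=O(\log\ell).$$
Inequality (19) completes the proof. ∎

## F Worst-case Analysis (Proof of Thm. 4)

Run OFUL with regularizer $L^2$ and confidence level $1/n$, and let $\bar V_t$ be its regularized design matrix. By [1, Thm. 2, Lem. 11 and the proof of Thm. 3], the following holds with probability at least $1-1/n$. The gap $r_t$ of the feature $\varphi_t$ played in round $t$ satisfies
$$r_t\le2\Big(L+\sqrt{2\ell+d\log(1+n)}\Big)\|\varphi_t\|_{\bar V_{t-1}^{-1}},\qquad\sum_{t\le n}\|\varphi_t\|^2_{\bar V_{t-1}^{-1}}\le2d\log(1+n).$$
On this event, $\sum_tr_t^2\le CL^2d^2\ell^2$. Using either Cauchy–Schwarz or $r_t\le r_t^2/\Delta_{\min}$, we get
$$R_n^{\rm OFUL}(\theta)\le C\min\{Ld\ell\sqrt n,\ L^2d^2\ell^2/\Delta_{\min}(\theta)\}.\tag{20}$$

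RESCO explores for at most $T$ rounds and commits wrongly with probability at most $1/n$. Hence
$$R_n(\theta)\le2LT+2L+R_n^{\rm OFUL}(\theta).$$
Both bounds follow from $T\le\min\{\ell^8,\sqrt n\}$. ∎

## G Auxiliary Results

We use the following facts from [21, Ch. 2] and [22, Ch. 7].

- Sets and functions defined from semi-algebraic data by first-order formulas are semi-algebraic. Semi-algebraic families of nonempty sets have semi-algebraic selections. In particular, all choices in RESCO can be made measurably.
- A semi-algebraic set with empty interior is Lebesgue-null. So is the boundary of any semi-algebraic set.
- A semi-algebraic function on an open set is $C^2$ outside a relatively closed null set.
- (Łojasiewicz inequality.) Let $f,f'$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f'=0$ wherever $f=0$. Then $|f'|^p\le A|f|$ for some $p,A>0$.

For a policy $\pi$, call $i\in\mathcal I(\pi)$ *relevant* if $u_i^\top\lambda<0$ for some $\lambda\in\Theta$. Define
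$$f_i(\theta)=\min\{u_i^\top\lambda:\lambda\in\Theta,\ \|\lambda-\theta\|_\pi=0\}.$$
This function is convex on $\Theta$, and hence continuous on its interior.

**Lemma 7.** Let $\theta$ be an interior point of $\Theta$ with a unique optimal policy $\pi$, and suppose $f_i(\theta)\ne0$ for every relevant $i$. Then all $\theta'$ near $\theta$ are regular with a common constant. These hypotheses hold on an open semi-algebraic set of full measure in $\Theta$.

*Proof.* Nearby $\theta'$ have the same optimal policy. Fix a relevant $i$ and consider $\lambda\in\Theta$ with $u_i^\top\lambda<0$.

If $f_i(\theta)>0$, the compact set $\{\lambda\in\Theta:u_i^\top\lambda\le0\}$ is at positive $\|\cdot\|_\pi$-distance from $\theta$. For large $c$, no such $\lambda$ is within $1/c$ of a nearby $\theta'$.

If $f_i(\theta)<0$, choose $r>0$ such that, for all nearby $\theta'$, we have $f_i(\theta')\le-r$ and the closed ball of radius $r$ around $\theta'$ lies in $\Theta$. Let $e$ be the orthogonal projection of $\lambda-\theta'$ onto the span of the features of $\pi$. Then $\|e\|=O(\|\lambda-\theta'\|_\pi)$. If $e=0$, then $\lambda$ is itself confusing for $\theta'$. Otherwise set
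$$s=\frac{\|e\|}{r+\|e\|},\qquad\lambda_1=(1-s)\lambda+s\Big(\theta'-\frac{re}{\|e\|}\Big)\in\Theta .$$
We have $\|\lambda_1-\theta'\|_\pi=0$, $\|\lambda_1-\lambda\|\le2s$ and $u_i^\top\lambda_1<4Ls$.

Mix $\lambda_1$ with a minimizer defining $f_i(\theta')$, giving the minimizer weight $\min\{1,4Ls/r\}$. The result lies in $\mathrm{Conf}(\theta')$ and is within $O(\|e\|)$ of $\lambda$. This proves regularity.

For the last claim, note that the boundary of $\Theta$ and the set of parameters with ties are null. For relevant $i$, the convex function $f_i$ takes a negative value. It cannot vanish on an open set, since a local minimum would be global. Its zero set is therefore null. Continuity of the $f_i$ gives openness. ∎

**Lemma 8.** Almost every $\theta_0\in\Theta$ has a $K$-smooth neighborhood for some finite $K$.

*Proof.* On the open set of Lem. 7, the map $F$ is semi-algebraic. So almost every $\theta_0$ is the center of a closed ball $\mathcal U$ on which (S1) holds for large $K$, $F$ is $C^2$, and $F$ has a constant support $J$. Compactness gives (S2) for large $K$.

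Let $\theta',\theta''\in\mathcal U$ satisfy $P\theta'=P\theta''$. They have the same confusing set, and the same $\Delta_i$ and $k_i$ for $i\in J$. Their programs (P$_0$) therefore coincide when restricted to allocations supported on $J$. Both $F(\theta')$ and $F(\theta'')$ are the least-norm solution of this restricted program, so they are equal.

It follows that $F(\theta')=F(\theta_0+P(\theta'-\theta_0))$ on $\mathcal U$. Taylor's theorem then gives (S3) for large $K$. ∎
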